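# Quaternion Hermitian forms and the largest classes of quadratic programs with exact SDP relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Jiang and Zhu showed that the SDP relaxation of a quaternion quadratic program with four constraints is exact. We determine how far this can be improved by restricting the Hessians to any linear space of real symmetric $N\times N$ matrices that contains a positive definite matrix. Exactness is required for all strictly feasible problems with $m$ constraints, arbitrary linear terms and a solvable relaxation. For every $m\ge3$ and all sufficiently large $N$, we find the largest dimension of such a space exactly. For $m=4$ and $N=4n$, the quaternion Hermitian forms are the unique largest space up to congruence. A fifth constraint divides the dimension asymptotically by four, and the optimum is then attained by an exceptional space that we construct. We also give a dimension bound for the four-constraint $\mathcal S$-procedure, which quaternion forms attain when $N=4n+1$.

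## 1 Introduction

Quaternion variables are widely used in imaging and signal processing, and semidefinite programming (SDP) methods for them continue to be developed [10, 14]. One attraction is that nonconvex problems can be easier over the quaternions. In real coordinates, quaternion quadratically constrained quadratic programming (QCQP) is ordinary QCQP whose Hessians lie in a particular linear subspace. This paper asks whether another subspace could do better, by being larger or by tolerating more constraints.

The positive results rest on matrix rank-one decomposition. The real decomposition of Sturm and Zhang [17] gives an exact relaxation for one constraint. The complex one of Huang and Zhang [11] gives two, and the quaternion one of He, Jiang and Zhu [10] gives four. For more constraints, Beck [5, 6] used matrix variables with $p$ columns, which allow $p$ constraints in the real domain and $2p$ in the complex domain. Wang and Kılınç-Karzan [19] studied this Kronecker structure through the quadratic eigenvalue multiplicity. These works start from a given structure, and the tests in [2] concern individual instances. We know of no published bound that applies to all linear structures at once.

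Let $\Delta(N,m)$ be the largest dimension of a space of Hessians in $N$ real variables that contains a positive definite matrix and guarantees exactness for $m$ constraints, in the sense of Definition 1. We compute $\Delta(N,m)$ for every $m\ge3$ and all $N$ beyond a threshold depending on $m$. For example, for large $n$,

| $m$ | $3,\ 4$ | $5$ | $6,\ 7,\ 8$ |
|---|---|---|---|
| $\Delta(8n,m)$ | $8n^2-2n$ | $2n^2+3n-4$ | $2n^2-n$ |

The case $m=5$, the first one not covered by [10], is the only $m\ge 3$ with an extra linear term. When $m=4p$ and $N$ is a large multiple of $m$, quaternion matrix variables with $p$ columns give the unique optimum up to congruence. For $m=4$ this holds for every multiple of four. We also bound the dimension of any space containing a positive definite form on which the decomposition, convexity or $\mathcal S$-procedure theorem of [10] holds.

The proofs deform an arbitrary space, without changing its dimension or losing exactness, into a space with a rigid block structure. This structure is the matrix realization of homogeneous cones, due to Vinberg [18] and Ishi [12]. Rescaling a convex set at a boundary point is an idea of Benzécri [7]. Zak's theorem on Scorza varieties [20] is a similar extremal characterization in algebraic geometry, which we do not use.

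Section 2 collects the preliminaries, and Section 3 develops the reduction method. Section 4 contains the results on QCQP. Section 5 treats the joint numerical range and the $\mathcal S$-procedure.

## 2 Preliminaries

### 2.1 Spaces of Real and Quaternion Forms

Dimensions are real unless stated otherwise, and a *scalar* matrix is a real multiple of $I$. Let $\mathcal S^N$ be the space of real symmetric matrices, identified with quadratic forms, and let $A\bullet X=\operatorname{tr}AX$. A subspace $\mathcal Q\subseteq\mathcal S^N$ is *definite* if it contains a positive definite matrix. The spaces $G^\top\mathcal QG$ with $G$ invertible are *congruent* to $\mathcal Q$. A *limit* of $\mathcal Q$ is a definite space in the closure of its congruence class in the Grassmannian. Limits have the same dimension as $\mathcal Q$, and a limit of a limit is a limit.

We write $\mathbb H$ for the quaternions and $A^H$ for the conjugate transpose. Let $\mathcal H_{n,p}$ be the space of forms
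$$Z\mapsto\operatorname{tr}(Z^HAZ),\qquad Z\in\mathbb H^{n\times p},\quad A=A^H\in\mathbb H^{n\times n}.$$
It has $4pn$ real variables and dimension $2n^2-n$.

Suppose that a unital algebra $\mathcal A\cong\mathbb H$ of operators on a Euclidean space is closed under transposition. A symmetric element has a real eigenvalue and is therefore scalar. It follows that transposition is quaternion conjugation, and that the space is an orthogonal sum of subspaces $\mathcal Au$, each isometric to $\mathbb H$.

### 2.2 Conformal Spaces

A linear space $V$ of maps $\mathbb R^e\to\mathbb R^f$ is *conformal* if $C^\top C$ is scalar for all $C\in V$. Polarization gives an inner product on $V$ with $(Cx)^\top C'x=\langle C,C'\rangle|x|^2$. Nonzero elements of $V$ are injective, and $\dim Vx=\dim V$ for $x\ne0$. The Hopf–Stiefel theorem [16, Chapter 12] states that
$$\binom fi\ \text{ is even whenever }\ f-e<i<\dim V.\tag{1}$$

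**Lemma 1.** *Let $4p-3\le m\le\rho\le4p-1$. The largest dimension $\theta$ of a conformal space of maps $\mathbb R^m\to\mathbb R^\rho$ is $2$ if $\rho$ is even, and $\rho-m+1$ if $\rho$ is odd.*

*Proof.* For the stated value, $\theta>\rho-m$ and $\binom\rho\theta$ is odd, so (1) gives the upper bound. For the construction, write $\mathbb R^m=\mathbb H^{p-1}\oplus\mathbb R^{m'}$ and $\mathbb R^\rho=\mathbb H^{p-1}\oplus\mathbb R^{\rho'}$. On the second summands take all maps if $m'=1$, complex multiplications if $m'=2$, and scalars if $m'=3$. Identify this $\theta$-dimensional space isometrically with a subspace of $\mathbb H$, acting by multiplication on the first summands. ∎

The next lemma is the source of the exception at five constraints.

**Lemma 2.** *Let $V$ be a conformal space of maps $\mathbb R^e\to\mathbb H^p$ that is closed under right multiplication by quaternions, and let $e\ge4p-3$. Then $\dim V\le4$, unless $(p,e)=(2,5)$, in which case $\dim V\le8$.*

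*Proof.* The dimension is a multiple of four and at most $4p$. Suppose it is at least eight, so that $p\ge2$. Choose isometries $C_1,C_2\in V$ with $C_2\perp C_1\mathbb H$. Then $(C_1x)^HC_2x=0$ for all $x$. Put $c=4p-e\in\{0,1,2,3\}$.

First let $p\le c$, so that $(p,e)$ is $(2,5)$, $(2,6)$ or $(3,9)$. The last case violates (1), since $\binom{12}4$ is odd. In the case $(2,6)$, the matrix $G(x)=[C_1x,\ C_2x]$ satisfies $G(x)^HG(x)=|x|^2I$. For an orthonormal basis $x_0,\dots,x_5$, the five matrices $G(x_0)^HG(x_a)$, $a\ge1$, anticommute and square to $-I$. The Clifford algebra with these relations is the simple algebra $\mathbb C^{4\times4}$, of dimension $32$. It has no unital homomorphism into $\mathbb H^{2\times2}$, of dimension $16$.

Now let $p>c$. Put $U=C_1\mathbb R^e$ and $\psi=C_2C_1^{-1}:U\to\mathbb H^p$. The largest right $\mathbb H$-subspace $U_0$ of $U$ has quaternion dimension $u\ge p-c>0$. Polarization gives $a^H\psi(z)=-z^H\psi(a)$ on $U$, and therefore
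$$a^H\psi(z\lambda)=\bar\lambda\,a^H\psi(z)\qquad(a\in U,\ z\in U_0,\ \lambda\in\mathbb H).\tag{2}$$
Let $Y$ be the right $\mathbb H$-span of $\psi(U_0)$, of quaternion dimension $y\ge u$. Identity (2) also holds for $a$ in the orthogonal projection $U'$ of $U$ onto $Y$.

Suppose that $a\ne0$ and $a\nu$ both lie in $U'$. Choose $z\in U_0$ with $a^H\psi(z)\neq0$. Then (2) gives $\bar\nu\bar\lambda=\bar\lambda\bar\nu$ for all $\lambda$, so $\nu$ is real. In particular $U'\cap U'\boldsymbol i=0$, whence $4y-c\le\dim U'\le2y$ and $y=1$. The same observation now gives $\dim U'\le1$. Hence $c=3$ and $U=U'\oplus Y^\perp$. Thus $p-1\le u\le1$, contradicting $p>c$. ∎

### 2.3 Exact Spaces

Consider
$$\text{(QCQP)}\qquad\max\ f_0(x)\quad\text{s.t.}\quad f_j(x)\le0,\ \ j=1,\dots,m,$$
where $f_j(x)=x^\top A_jx+2b_j^\top x+c_j$. Its SDP relaxation replaces $x^\top A_jx$ by $A_j\bullet X$ and requires $X\succeq xx^\top$.

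**Definition 1.** A definite space $\mathcal Q$ is *$m$-exact* if the two optimal values agree for all $A_0,\dots,A_m\in\mathcal Q$ and all $b_j,c_j$ such that (QCQP) is strictly feasible and the relaxation has an optimal solution. For $N\ge m$, let $\Delta(N,m)$ be the largest dimension of an $m$-exact subspace of $\mathcal S^N$.

In this language, [10, Theorem 5] shows that $\mathcal H_{n,1}$ is $4$-exact. Large kernels are a familiar source of exactness [13, 19]. For a whole space of Hessians they are also necessary.

**Proposition 1.** *A definite space is $m$-exact if and only if each of its singular positive semidefinite matrices, including zero, has nullity at least $m$. Limits of $m$-exact spaces are $m$-exact.*

*Proof.* Both conditions are invariant under congruence, so assume $I\in\mathcal Q$.

Suppose that $A\in\mathcal Q$ is positive semidefinite with kernel $E$ of dimension $e$, where $1\le e<m$. Choose $v_0,\dots,v_e$ that span $E$ and sum to zero. Maximize $|x|^2-x^\top Ax$ subject to $|x|^2+2v_i^\top x\le1$, repeating constraints if necessary. Averaging the relaxed constraints gives $\operatorname{tr}X\le1$. So the relaxation has value $1$, attained with $x=0$ and $X$ supported on $E$. A feasible $x$ of value $1$ would be a unit vector in $E$ with all $v_i^\top x\le0$, which is impossible. The feasible set is compact, so there is a gap.

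Conversely, assume the nullity condition. Define $\varphi(x)\in\mathcal Q^*$ by $\varphi(x)(A)=x^\top Ax$. Let $K_1=\operatorname{conv}\{\varphi(x):|x|=1\}$, and let $K$ be the closed pointed cone over $K_1$. An exposed point $y_1$ of $K_1$ is exposed by a singular positive semidefinite element of $\mathcal Q$. Hence there is an $m$-dimensional subspace $E$ with
$$\varphi(w)=|w|^2y_1\qquad(w\in E).$$
Every extreme point is a limit of exposed points [15, Theorem 18.6], so it has such a subspace too.

The relaxation maximizes an affine function, under $m$ affine constraints, over the set $\{(x,y):y-\varphi(x)\in K\}$. This set is closed and convex and contains no line. Fix the $m$ constraint functions at their values at an optimal solution. The resulting section has an optimal extreme point $(x,y)$.

If $y\neq\varphi(x)$, then $y-\varphi(x)-\varepsilon y_1\in K$ for some extreme point $y_1$ of $K_1$ and some $\varepsilon>0$. With $E$ as above, the directions
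$$\big(w,\ A\mapsto2x^\top Aw+s\,y_1(A)\big),\qquad(w,s)\in E\times\mathbb R,$$
form a space of dimension $m+1$. Some nonzero direction therefore keeps all $m$ constraint functions constant. A step $t$ along it changes $y-\varphi(x)$ by $(ts-t^2|w|^2)y_1$. Small steps of both signs stay in the section, a contradiction. Thus $y=\varphi(x)$, and $x$ solves (QCQP) with the relaxed value.

Finally, let $m$-exact spaces $\mathcal Q_\nu$ converge to a space containing $P\succ0$ and a singular $A\succeq0$. Choose $A_\nu\to A$ and $P_\nu\to P$ in $\mathcal Q_\nu$. There are $\lambda_\nu\to0$ for which $A_\nu-\lambda_\nu P_\nu$ is singular and positive semidefinite. These matrices have nullity at least $m$, and so does their limit $A$. ∎

Thus, when $I\in\mathcal Q$, exactness says that *every* matrix in $\mathcal Q$ has a least eigenvalue of multiplicity at least $m$. Friedland and Loewy [9] found the dimension that forces *some* nonzero matrix to have this property.

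## 3 The Triangular Reduction Method

Real, complex and quaternion Hermitian matrices can be treated together through their Jordan algebra structure, as in [8]. An arbitrary space of forms has no such structure. We show that it acquires a weaker one in the limit. The following axioms are those of [12], up to transposition.

**Definition 2.** A space $\mathcal R\subseteq\mathcal S^N$ is *triangular* if there are an orthogonal decomposition $\mathbb R^N=E_1\oplus\dots\oplus E_L$ into nonzero blocks and spaces $V_{ij}$ of maps $E_j\to E_i$, $i<j$, such that
$$\mathcal R=\{A\in\mathcal S^N:\ A_{ii}\text{ is scalar},\ A_{ij}\in V_{ij}\text{ for }i<j\}$$
and the following hold:

- (T1) each $V_{ij}$ is conformal;
- (T2) $V_{hi}V_{ij}\subseteq V_{hj}$ for $h<i<j$;
- (T3) $V_{hi}^\top V_{hj}\subseteq V_{ij}$ for $h<i<j$.

Suppose $I\in\mathcal Q\ne\mathbb RI$. Call a singular positive semidefinite $A_0\in\mathcal Q$ *generic* if its kernel $E$ has the least possible dimension and, subject to this, $\{A\in\mathcal Q:AE=0\}$ has the least possible dimension. With respect to $E^\perp\oplus E$, write
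$$A=\begin{bmatrix}A'&B\\B^\top&a\end{bmatrix},\qquad A_0=\begin{bmatrix}H&0\\0&0\end{bmatrix}.$$
Let $T$ be the space of all blocks $B$ occurring in $\mathcal Q$, and let $\mathcal Q'=\{A':A'\oplus0\in\mathcal Q\}$. The space $\mathcal Q'$ contains $H\succ0$.

**Lemma 3.** *Let $A_0$ be generic. Then $A-\lambda_{\min}(A)I$ is generic for all $A\in\mathcal Q$ near $A_0$. The block $a$ is scalar for every $A\in\mathcal Q$. For every positive definite $P\in\mathcal Q'$,*
$$\mathcal Q'P^{-1}T\subseteq T,\qquad B^\top P^{-1}B\ \text{ is scalar for all }B\in T.\tag{3}$$

*Proof.* Near $A_0$, the nullity of $A-\lambda_{\min}(A)I$ is at most $\dim E$ by continuity, and at least $\dim E$ by minimality. Its kernel is thus the spectral subspace of an isolated group of eigenvalues, and depends smoothly on $A$. The second minimized dimension is upper semicontinuous, so it is locally constant too.

Fix any $A\in\mathcal Q$ and put $\lambda(t)=\lambda_{\min}(A_0+tA)$. For small $t$, the corresponding eigenspace is $E(t)=\{(W(t)x,x):x\in E\}$, where $W$ is smooth and $W(0)=0$. The eigenvalue equation reads
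$$(H+tA'-\lambda(t)I)W(t)+tB=0,\qquad t\big(B^\top W(t)+a\big)=\lambda(t)I.$$
The first identity gives $\dot W(0)=-H^{-1}B$. By the second, $B^\top W(t)+a$ is scalar. Its value and derivative at zero show that $a$ and $B^\top H^{-1}B$ are scalar.

The spaces $\{F\in\mathcal Q:FE(t)=0\}$ have constant dimension. So for $A''\in\mathcal Q'$ there is a smooth curve $F(t)$ in them with $F(0)=A''\oplus0$. Differentiating $F(t)\binom{W(t)}I=0$ shows that $A''H^{-1}B$ is the off-diagonal block of $\dot F(0)$. This proves (3) for $P=H$.

For general $P$, the injective map $PH^{-1}$ preserves $T$, so $P^{-1}T=H^{-1}T$. This gives the inclusion in (3). Moreover $B^\top P^{-1}B=B^\top H^{-1}B_1$ for some $B_1\in T$. This matrix is symmetric, so it is scalar by polarization. ∎

**Theorem 1.** *Every definite space has a triangular limit.*

*Proof.* We use induction on $N$, and may assume $I\in\mathcal Q\ne\mathbb RI$. Choose a generic $A_0$. A basis of $\mathcal Q$ consists of three groups: a basis of $\mathcal Q'\oplus0$, matrices with $a=0$ whose off-diagonal blocks form a basis of $T$, and $I$. Apply the congruence $I\oplus\tau I$, divide the groups by $1,\tau,\tau^2$ respectively, and let $\tau\to\infty$. We obtain the limit
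$$\mathcal Q^\flat=\left\{\begin{bmatrix}A'&B\\B^\top&\alpha I\end{bmatrix}:A'\in\mathcal Q',\ B\in T,\ \alpha\in\mathbb R\right\}.$$

Let $\mathcal R'=\lim G_\nu^\top\mathcal Q'G_\nu$ be any triangular limit of $\mathcal Q'$. Along a subsequence, $G_\nu^\top T$ converges to a space $T_*$. The relations (3) are invariant under these congruences. Apply them to matrices $P_\nu\in G_\nu^\top\mathcal Q'G_\nu$ tending to $I$. It follows that $T_*$ is conformal and that $\mathcal R'T_*\subseteq T_*$.

Since $\mathcal R'$ contains the projections onto its blocks, $T_*$ is the direct sum of its block components. The inclusion $\mathcal R'T_*\subseteq T_*$ then gives (T2) and (T3) with $E$ as the last block. So the limit of $\mathcal Q^\flat$ under the congruences $G_\nu\oplus I$ is triangular. ∎

We now fix notation for a triangular space $\mathcal R$. Put
$$e_j=\dim E_j,\quad M_j=\sum_{i<j}e_i,\quad n_{ij}=\dim V_{ij},\quad T_j=\bigoplus_{i<j}V_{ij},\quad t_j=\dim T_j.$$
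Here $T_j$ is a conformal space of maps $E_j\to E_1\oplus\dots\oplus E_{j-1}$, so $t_j\le M_j$.

Write $i\prec j$ if $i<j$ and $V_{ij}\ne0$. This implies $e_j\le e_i$, and the relation is transitive by (T2). If $h\prec i$ and $h\prec j$ with $i,j$ distinct and incomparable, then $V_{hi}^\top V_{hj}=0$ by (T3). Consequently every renumbering compatible with $\prec$ preserves the axioms.

Call the maximal indices *top* and the others *inner*, and number the inner indices first. Let $s\geq1$ be the number of top indices. For inner $h$, put $w_h=\sum_{j\text{ top}}n_{hj}$. Different top indices give orthogonal ranges in $E_h$, so $w_h\le e_h$. We have
$$\dim\mathcal R=s+\sum_{h\text{ inner}}(1+t_h+w_h).\tag{4}$$

Let $\mathcal A_h$ be the unital algebra of operators on $E_h$ generated by $T_h^\top T_h$. It is closed under transposition. For $i<h<j$, (T2) and (T3) give $V_{ih}^\top V_{ih}V_{hj}\subseteq V_{hj}$. Hence
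$$\mathcal A_hV_{hj}\subseteq V_{hj}.\tag{5}$$

**Lemma 4.** *Let $\mathcal R$ be triangular and $m$-exact. Then all $e_j\ge m$. For each inner $h$ there are $d\in\{1,2,4\}$ and an integer $q$ with*
$$m\le dq\le e_h,\qquad q\,n_{ih}\le e_i\quad\text{for all }i<h.$$
*If $d=4$ and $e_h=4q$, then $\mathcal A_h\cong\mathbb H$.*

*Proof.* The orthogonal projection with kernel $E_j$ lies in $\mathcal R$, so $e_j\ge m$ by Proposition 1.

Choose $j$ with $h\prec j$, and an irreducible $\mathcal A_h$-submodule $S$ of $V_{hj}$. By the theorems of Schur and Frobenius, its endomorphisms form a division algebra of dimension $d\in\{1,2,4\}$, and $d\le\dim S$. Split $E_h$ orthogonally into irreducible modules, and let $S_1,\dots,S_q$ be those isomorphic to $S$. The module homomorphisms $S\to E_h$ form a space of dimension $dq$. The evaluations $C\mapsto Cx$, $x\in E_j$, embed $E_j$ in it. Thus $m\le dq\le e_h$.

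Take nonzero $u_a\in S_a$. Since $V_{ih}^\top V_{ih}\subseteq\mathcal A_h$, the $q$ subspaces $V_{ih}u_a\subseteq E_i$ are mutually orthogonal. Each has dimension $n_{ih}$.

If $d=4$ and $e_h=4q$, then $\dim S=4$ and $E_h\cong S^q$. So $\mathcal A_h$ acts faithfully and irreducibly on $S$ with commutant $\mathbb H$, and Wedderburn's theorem gives $\mathcal A_h\cong\mathbb H$. ∎

## 4 Quadratically Constrained Quadratic Optimization

The real and complex matrix programs of [5, 6] give $m$-exact spaces of dimension about $N^2/(2m^2)$ and $N^2/(4\lceil m/2\rceil^2)$. We now find the optimum. Throughout this section,
$$m\ge3,\qquad p=\lceil m/4\rceil,\qquad N=4pk+m+\rho,\qquad0\le\rho<4p.$$
Note that $m\le4p<2m$. With $\theta$ from Lemma 1, define
$$\omega=\begin{cases}8,&m=5,\\4,&m\neq5,\end{cases}\qquad\gamma(k)=2k^2-k+\omega k,\qquad\eta=\begin{cases}0,&\rho<m,\\1+\theta,&\rho\ge m.\end{cases}$$

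**Theorem 2.** *For every $k\ge0$ there is an $m$-exact subspace of $\mathcal S^N$ of dimension $\gamma(k)+1+\eta$.*

*Proof.* Put $\mu=\omega/4$. Choose a real linear map $G:\mathbb R^m\to\mathbb H^{\mu\times p}$ with $G(u)G(u)^H=|u|^2I$. For $m\ne5$, any isometric embedding will do. For $m=5$, use the classical family (cf. [1])
$$G(u)=\begin{bmatrix}u_0&\xi\\\bar\xi&-u_0\end{bmatrix},\qquad u=(u_0,\xi)\in\mathbb R\oplus\mathbb H.$$
In the variables $(Z,u,v)\in\mathbb H^{k\times p}\oplus\mathbb R^m\oplus\mathbb R^\rho$, consider the forms
$$\operatorname{tr}(Z^HAZ)+2\operatorname{Re}\operatorname{tr}\big(Z^HBG(u)\big)+\alpha|u|^2+\begin{cases}\alpha|v|^2,&\rho<m,\\\beta|v|^2+2v^\top Cu,&\rho\ge m.\end{cases}$$
Here $A=A^H$, $B\in\mathbb H^{k\times\mu}$, $\alpha,\beta\in\mathbb R$, and $C$ ranges over a conformal space of dimension $\theta$. These forms make up a definite space of the stated dimension.

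Take a singular positive semidefinite member. If $A$ is singular, the member vanishes on a space of matrices $Z$ of dimension at least $4p\ge m$. If $\rho\ge m$ and $\beta=0$, it vanishes on the $v$-space. Otherwise, eliminate $Z$, and also $v$ when $\rho\ge m$. The Schur complement on the $u$-space is
$$\big(\alpha-\operatorname{tr}(B^HA^{-1}B)\big)I-\beta^{-1}C^\top C,$$
with the last term absent when $\rho<m$. It is scalar and at most $\alpha I$, so singularity forces it to vanish. In every case the nullity is at least $m$, and Proposition 1 applies. ∎

For $m=5$ and $N=8k+5$, this space has dimension $2k^2+7k+1$. It exceeds $\dim\mathcal H_{k+1,2}$ by $4k$, although it uses three fewer variables. Our main result is that these constructions are optimal for large $k$.

**Theorem 3.** *For each $m\ge3$ there is $k_0(m)$ such that*
$$\Delta(N,m)=\gamma(k)+1+\eta\qquad\text{whenever }k\ge k_0(m).$$
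*For all $N\ge m$ we have $\Delta(N,m)\le N^2/(8p^2)+N+N/m$.*

*Proof.* By Proposition 1 and Theorems 1 and 2, it suffices to bound the dimension $D$ of an $m$-exact triangular space. Put $\kappa=4p^2$. Call an inner index $h$ *regular* if $e_h=4p$ and $\mathcal A_h\cong\mathbb H$. Call the other inner indices *irregular*.

**Step 1: bounds for a single index.**

Let $h$ be inner, with $d,q$ as in Lemma 4. Then $qt_h\le M_h$ and $qe_h\ge dq^2$.

- If $d=1$, then $q\ge m>2p$, so $qe_h>\kappa$.
- If $d=2$, then $q\ge\max(2,2p-1)$, so again $qe_h>\kappa$.
- If $d=4$, then $q\ge p$ and $qe_h\ge\kappa$. Equality forces $q=p$ and $e_h=4p$, so that $h$ is regular.

Consequently
$$t_h\le\frac{e_hM_h}\kappa\ \text{ for inner }h,\qquad t_h\le\frac{e_hM_h}{\kappa+1}\ \text{ for irregular }h.\tag{6}$$
Since $\sum e_hM_h\le N^2/2$ and there are at most $N/m$ blocks, (4) gives the bound for all $N$.

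Next let $i$ be regular and $i\prec h$. By (5), $V_{ih}$ is an $\mathbb H$-module, so $n_{ih}\ge4$. If $h$ is inner, Lemma 4 gives $q\le p$. Then $dq\ge m>2p$ forces $d=4$ and $q=p$, and $4p\le e_h\le e_i=4p$. So $h$ is regular. We may therefore number the irregular indices first, then the regular ones, and then the top ones.

At most one top index lies above a regular $i$, because two would give orthogonal ranges of dimension at least $m$ in $E_i$, and $2m>4p$. Identify $E_i$ with $\mathbb H^p$ so that $\lambda\in\mathcal A_i$ acts by $z\mapsto z\bar\lambda$. Lemma 2 then gives
$$w_i\le\omega.\tag{7}$$

For regular $i$ and $h<i$, the span of $V_{hi}\mathcal A_i$ is a right $\mathbb H$-module with the $\mathcal A_i$-valued inner product $B^\top B'$. Gram–Schmidt gives a basis $B_1,\dots,B_{r_{hi}}$ with $B_a^\top B_b=\delta_{ab}I$. The ranges of these maps are orthogonal, so
$$n_{hi}\le4r_{hi},\qquad4p\,r_{hi}\le e_h.\tag{8}$$

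**Step 2: almost all indices are regular.**

Let $N_0$ and $N_1$ be the total dimensions of the irregular and the top blocks. Put $r=\lfloor N_0/4p\rfloor$, and let $a$ be the number of regular indices. By (6), the contribution $D_0$ of the irregular indices to (4) satisfies
$$D_0\le\frac{N_0^2}{2\kappa+2}+2N_0.$$
On the other hand $\gamma(r)\sim N_0^2/(2\kappa)$ as $N_0\to\infty$. So there is a constant $c_m>0$ such that $D_0-\gamma(r)\le c_m$ always, and $D_0-\gamma(r)<-2$ when $r>c_m$.

For regular $i$, put $\sigma_i=4r-\sum_{h\text{ irregular}}n_{hi}$. By (8), this is a nonnegative integer. If $b$ regular indices precede $i$, then (7) and (8) give
$$1+t_i+w_i\le1+4(r+b)+\omega-\sigma_i=\gamma(r+b+1)-\gamma(r+b)-\sigma_i.$$
Summing, we obtain
$$D\le s+D_0-\gamma(r)+\gamma(r+a)-\sum_i\sigma_i.\tag{9}$$

We may assume $D>\gamma(k)$. Put $\ell=k-r-a$, which is nonnegative because $N_1\ge m$. From $ms\le N_1\le4p\ell+m+\rho$ we get $s\le2\ell+2$. Also $\gamma(k)-\gamma(k-\ell)\ge2k\ell$. Hence
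$$0<2\ell+2-2k\ell+D_0-\gamma(r)-\sum_i\sigma_i.$$
For large $k$ this forces $\ell=0$, then $r\le c_m$ and $\sum\sigma_i<c_m+2$. Since $a\ge k-c_m$, for large $k$ some regular index $i$ has $\sigma_i=0$. Fix it.

**Step 3: the irregular indices.**

For irregular $h$, write $r_h=r_{hi}$. By (8) and $\sigma_i=0$, we have $\sum r_h=r$ and $n_{hi}=4r_h$. In particular, the basis $B_1,\dots,B_{r_h}$ lies in $V_{hi}$. Let $Y_h\subseteq E_h$ be the sum of the ranges of these maps, and let $Y_h^\perp$ be its complement in $E_h$. Then
$$\rho_0:=\sum_h\dim Y_h^\perp=N_0-4pr,\qquad\rho_0+N_1=m+\rho.$$
So $\rho_0\le\rho<2m$, and at most one $Y_h^\perp$ has dimension at least $m$.

Let $j>h$ be irregular or top, and consider the map $C\mapsto(B_1^\top C,\dots,B_{r_h}^\top C)$ on $V_{hj}$. By (T3), its components lie in $V_{ji}^\top$ if $j$ is irregular, and in $V_{ij}$ if $j$ is top. Its kernel $K_{hj}$ consists of the maps with range in $Y_h^\perp$.

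For irregular $j$, the kernel is zero. Indeed, if $r_j\ge1$, then $CY_j\subseteq Y_h$ by (T2), so a kernel element annihilates $Y_j$ and vanishes. If $r_j=0$, a nonzero kernel element would make both $Y_h^\perp$ and $Y_j^\perp=E_j$ at least $m$-dimensional. Therefore
$$n_{hj}\le4r_hr_j\ \ (j\text{ irregular}),\qquad w_h\le\omega r_h+\sum_{j\text{ top}}\dim K_{hj}.\tag{10}$$

Let $\epsilon$ be the number of irregular $h$ with $r_h=0$, and let $z$ be the sum of all $\dim K_{hj}$. Since $1-2r_h^2\le-r_h$ for $r_h\ge1$,
$$D_0\le\sum_h(1-2r_h^2)+2r^2+\omega r+z\le\gamma(r)+\epsilon+z.\tag{11}$$
By (9), $D\le\gamma(k)+s+\epsilon+z$.

If $\rho_0<m$, then $\epsilon=z=0$. Moreover $s=1$ when $\rho<m$, and $s\le2$ otherwise. If $\rho_0\ge m$, then $\rho\ge m$ and $N_1\le\rho<2m$. In that case $s=1$, $\epsilon\le1$, and at most one $K_{hj}$ is nonzero, so $z\le\theta$ by Lemma 1. In both cases $s+\epsilon+z\le1+\eta$. ∎

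When $m$ is a multiple of four and divides $N$, the optimal space can be identified. The case $p=1$ is a converse to [10, Theorem 5].

**Theorem 4.** *Let $m=4p$ and $N=4pn$, where $n\ge1$ is arbitrary if $p=1$ and sufficiently large if $p\ge2$. Every $m$-exact space $\mathcal Q\subseteq\mathcal S^N$ has dimension at most $2n^2-n$. Equality holds if and only if $\mathcal Q$ is congruent to $\mathcal H_{n,p}$.*

*Proof.* The space $\mathcal H_{n,p}$ is $m$-exact by Proposition 1. Call a triangular space *standard* if its blocks can be identified isometrically with $\mathbb H^{1\times p}$ so that every $V_{ij}$ is left multiplication by $\mathbb H$. A standard space with $n$ blocks is congruent to $\mathcal H_{n,p}$.

**Step 1: the bound holds, and at equality every triangular limit is standard.**

For $p=1$, put $f(M)=M(M-2)/8$. For $e\ge4$ we have $f(M+e)-f(M)\ge1+M$, with equality only if $e=4$. So a triangular limit has dimension $\sum(1+t_j)\le f(N)=2n^2-n$. Equality forces all $e_j=4$ and all $n_{ij}=4$.

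For $p\ge2$, apply the proof of Theorem 3 with $k=n-1$ and $\rho=0$. At equality we have $N_1=4p$, $\rho_0=0$, and $r_h=1$ for all irregular $h$ by (11). So all $e_j=4p$. Lemma 4, (7) and (10) give $n_{ij}\le4$ for all pairs, and the dimension forces $n_{ij}=4$.

Identify each $E_j$ with $E_1$ through an isometry in $V_{1j}$. Then $I\in V_{1j}$, and polarizing (T1) gives $V_{1j}^\top=V_{1j}$. For $1<i<j$, (T3) shows that $V_{ij}$ contains $V_{1i}$ and $V_{1j}$. So all these spaces equal one space $V$. If $n\ge3$, then (T2) makes $V$ a four-dimensional associative division algebra, so $V\cong\mathbb H$.

If $n=2$ and $p=1$, then $V$ is spanned by $I$ and three anticommuting orthogonal complex structures $J_1,J_2,J_3$ on $\mathbb R^4$. The symmetric matrix $J_1J_2J_3$ commutes with them. Its eigenspaces therefore have dimension four, so it equals $\pm I$, and again $V\cong\mathbb H$. By Section 2.1, the limit is standard in both cases. The case $n=1$ is trivial.

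**Step 2: an $m$-exact space whose triangular limits are all standard is congruent to $\mathcal H_{n,p}$.**

We use induction on $n$, and may assume $I\in\mathcal Q\ne\mathbb RI$. Take any generic $A_0$, with $E,\mathcal Q',\mathcal Q^\flat$ as in Section 3. By the proof of Theorem 1, each triangular limit of $\mathcal Q'$ extends by the block $E$ to one of $\mathcal Q$. So $\dim E=4p$, and these limits are standard. The space $\mathcal Q'$ is $m$-exact, because $\mathcal Q^\flat$ is $m$-exact and contains $A'\oplus I$ for all $A'\in\mathcal Q'$.

By induction, there are coordinates on $E^\perp$ in which $\mathcal Q'=\mathcal H_{n-1,p}$. Let $P^{-1}$ be the matrix of the original inner product in these coordinates. We claim that $P\in\mathcal H_{n-1,p}$.

For a unit vector $v\in\mathbb H^{n-1}$, the projection $\Pi_v:Z\mapsto vv^HZ$ represents a positive semidefinite $A\in\mathcal Q$ of rank $4p$. Proposition 1, applied to $\lambda_{\max}(A)I-A$, shows that the nonzero eigenvalues of $A$ are equal. They are also the nonzero eigenvalues of $\Pi_vP\Pi_v$. Hence the form $P$ takes the value $c(v)|y|^2$ at $Z=vy$, for all $y\in\mathbb H^{1\times p}$.

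Split $P$ into real blocks $P_{ab}$ according to the columns of $Z$, and let $R_\lambda$ denote right multiplication by $\lambda$. Taking $y$ with one nonzero entry shows that the $P_{aa}$ are equal and commute with every $R_\lambda$. They are thus given by one quaternion Hermitian matrix. Taking two nonzero entries $1,\lambda$ shows that $P_{ab}R_\lambda$ is skew-symmetric for $a\ne b$ and all $\lambda$. So $P_{ab}$ anticommutes with $R_{\boldsymbol i}$, $R_{\boldsymbol j}$ and $R_{\boldsymbol k}=\pm R_{\boldsymbol i}R_{\boldsymbol j}$, which forces $P_{ab}=0$. This proves the claim.

Congruence by $P^{1/2}$ preserves $\mathcal H_{n-1,p}$, so the coordinates may be taken orthonormal. Then $\mathcal Q'$ is triangular, contains $I$, and is closed under squaring. In particular $\mathcal Q$ contains $A_0^2$ and the projection $\Pi$ onto $E$.

This holds for every generic $A_0$. By Lemma 3, $A^2\in\mathcal Q$ for all $A$ in an open subset of $\mathcal Q$, and hence for all $A\in\mathcal Q$. Polarization gives $\Pi A+A\Pi\in\mathcal Q$, so $\mathcal Q=\mathcal Q^\flat$. By (3) with $P=I$, this space is triangular. It is a limit of itself, so it is standard. ∎

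## 5 The Joint Numerical Range and the $\mathcal S$-Procedure

Without linear terms, Proposition 1 is not available, but the reduction method still applies. Au-Yeung and Poon [4] proved convexity of the joint range of five quaternion Hermitian forms on the unit sphere in quaternion dimension at least three. Extending the real and complex theory of [3, 11, 17], the paper [10] establishes the following properties for $\mathcal Q=\mathcal H_{n,1}$.

- **(D)** For $A_1,\dots,A_4\in\mathcal Q$ and $X\succeq0$, there are $x_1,\dots,x_r$ such that $\sum_ix_i^\top Ax_i=A\bullet X$ for all $A\in\mathcal Q$, and $x_i^\top A_jx_i=A_j\bullet X/r$ for all $i,j$.
- **(J)** Any five forms in $\mathcal Q$ map $\mathbb R^N$ onto a convex set.
- **(S)** Let $A_0,\dots,A_4\in\mathcal Q$. Suppose that the forms $A_1,\dots,A_4$ are all positive at some $x_0$, and that $A_0$ is nonnegative wherever they are all nonnegative. Then $A_0\succeq\sum_{j=1}^4\tau_jA_j$ for some $\tau_j\ge0$.

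The proofs of [10, Theorems 3 and 4] give (D) ⇒ (J) ⇒ (S) for any space $\mathcal Q$.

**Theorem 5.** *Let $N\ge3$. A definite space $\mathcal Q\subseteq\mathcal S^N$ with any of these properties satisfies*
$$\dim\mathcal Q\le\frac{(N+1)(N+3)}8.$$
*For $N=4n+1$, the quaternion Hermitian forms restricted to $\mathbb R\oplus\mathbb H^n\subset\mathbb H^{n+1}$ have all three properties and attain the bound.*

*Proof.* Right multiplication by a unit quaternion makes the first coordinate of $x$ real without changing $xx^H$. So the restricted space has dimension $(n+1)(2n+1)$ and inherits (D) from [10, Theorem 1]. It remains to prove the bound under (S).

**Step 1: (S) passes to limits.**

Take $A_0,\dots,A_4$ satisfying the hypotheses of (S), and $P\succ0$, all in the limit space. Approximate them by matrices $A_j^\nu,P^\nu$ in congruent copies of $\mathcal Q$, and fix $\varepsilon\in(0,1)$. By compactness of the sphere, the hypotheses hold for $A_0^\nu+\varepsilon P^\nu,A_1^\nu,\dots,A_4^\nu$ when $\nu$ is large. Evaluation at $x_0$ bounds the multipliers uniformly. Let $\nu\to\infty$ and then $\varepsilon\to0$. By Theorem 1, we may now assume that $\mathcal Q$ is triangular.

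**Step 2: small blocks.**

Suppose that the subspace $\mathcal L\subseteq\mathcal Q$ supported on a set $J$ of blocks has dimension $\delta$, with $2\le\delta\le5$. We claim that there are nonzero vectors $x_j\in E_j$, $j\in J$, with
$$x_h\perp V_{hj}x_j\qquad(h<j\text{ in }J).\tag{12}$$

Let $I_J$ be the projection onto these blocks. The functionals $\varphi(x)$, for unit vectors $x$ in its range, form a compact subset $\Omega$ of the affine space $\{y\in\mathcal L^*:y(I_J)=1\}$. The claim follows if $\Omega$ contains the normalized trace $y_0$.

Suppose it does not, and fix $\varphi(x_0)\in\Omega$. Choose a small $(\delta-1)$-simplex that misses $\Omega$, has $y_0$ in its interior, and has a vertex $v$ on the ray from $\varphi(x_0)$ through $y_0$, beyond $y_0$. Write it as
$$\{y:\ y(A_0)\le0,\ y(A_1)\ge0,\dots,y(A_{\delta-1})\ge0\},\qquad A_j\in\mathcal L,$$
where $A_0$ defines the facet opposite $v$. Then $A_1,\dots,A_{\delta-1}$ are positive at $x_0$, and $A_0$ is nonnegative wherever they all are. But $y_0(A_0-\sum\tau_jA_j)<0$ for all $\tau\ge0$. After repeating constraints if necessary, this contradicts (S).

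Now let $h\prec j$ with $e_h\le3$. Taking $J=\{h,j\}$ in (12) gives $n_{hj}<e_h$. This has three consequences.

1. Every inner block has dimension at least two. If $e_h=w_h=3$, then $s\ge2$.
2. If $e_h=2$, then $w_h\le1$. Otherwise two top indices $j,j'$ have $n_{hj}=n_{hj'}=1$, with orthogonal ranges, and $J=\{h,j,j'\}$ contradicts (12).
3. We have $t_h\le M_h/2$. Indeed, for $x\ne0$, the subspace $V_{hj}x$ of $E_h$ is nonzero, proper, and $\mathcal A_h$-invariant by (5). If $u\ne0$ lies in it and $u'\ne0$ in its orthogonal complement, then $T_hu\perp T_hu'$.

**Step 3: counting.**

Put $g(M)=M(M+6)/8$, so that
$$g(M+e)-g(M)=\frac{eM}4+\frac{e(e+6)}8.$$
For inner $h$, compare this increment at $(M_h,e_h)$ with $1+t_h+w_h$.

- If $e_h\ge4$, the increment is at least $M_h+1+e_h$, which suffices.
- If $e_h=2$, it is $M_h/2+2$, which suffices by Step 2.
- If $e_h=3$, it is $3M_h/4+27/8$. This suffices when $w_h\le2$ or $M_h\ge3$. It also suffices when $M_h=2$, since then $t_h=0$. The value $M_h=1$ cannot occur.

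The only remaining case is $h=1$ with $e_1=w_1=3$, where the increment falls short by $5/8$. Let $N'$ be the total dimension of the inner blocks. By (4),
$$\dim\mathcal Q\le g(N')+s+\zeta,$$
where $\zeta=5/8$ in that case and $\zeta=0$ otherwise. If $\zeta>0$, then $s\ge2$ and $N'\ge3$.

If $N'\ge2$, then $N\ge N'+s$ gives
$$g(N-1)-g(N')\ge\frac{(s-1)(2N'+7)}8\ge s-1+\zeta.$$
Hence $\dim\mathcal Q\le g(N-1)+1=(N+1)(N+3)/8$. If $N'=0$, then $\dim\mathcal Q\le N$, which is within the bound for $N\ge3$. ∎
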